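\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\intr}{int}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Isotone metric projections onto cones: sharp bounds for the order and reduction to self-dual orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K$ and $L$ be proper cones such that the metric projection onto $K$ preserves the order induced by $L$. Under an additional hypothesis, A.~B.~N\'emeth and S.~Z.~N\'emeth proved that $K\subset L\subset K^*$. We give a form of this theorem which needs no additional hypothesis, we find the best possible bounds for $L$, and we characterize the cones $K$ for which some $L$ exists. We also prove that $L$ can always be replaced by a self-dual cone, without losing any isotone projection set. Self-dual cones $K$ other than orthants admit no such order, and neither do smooth cones of dimension at least three. In contrast, every proper polyhedral cone admits one after a linear transformation.
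\end{abstract}

\section{Introduction}

We work in the Euclidean space $\R^m$, $m\ge2$, with inner product $\lng\cdot,\cdot\rng$ and norm $\|\cdot\|$. For a nonempty closed convex set $D$, let $P_Dx$ be the point of $D$ nearest to $x$. If $L$ is a cone, then $D$ is called \emph{$L$-isotone} when
\[y-x\in L\quad\Longrightarrow\quad P_Dy-P_Dx\in L.\]
The other terms used in this introduction are explained in Section 2.

Isac and A.~B.~N\'emeth \cite{IN} described the proper cones $K$ which are $K$-isotone. For a prescribed order, A.~B.~N\'emeth and S.~Z.~N\'emeth reduced the isotonicity of a set to that of its tangent hyperplanes, first for self-dual $L$ \cite{NN12} and then for general $L$ \cite{NN13}. In \cite{NN16} they reversed the question.

\medskip
{\bf Problem:} \emph{For a prescribed proper cone $K$, find a proper cone $L$ for which $K$ is $L$-isotone.}
\medskip

We call such an $L$ \emph{admissible} for $K$, and we call $K$ \emph{orderable} if it has an admissible cone. The main result of \cite{NN16}, its Theorem 4, says that if $L$ is admissible and $\intr(K^*)$ meets $L$ or $L^*$, then
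\begin{equation}\label{old}
K\subset L\subset K^*.
\end{equation}
This does not cover all admissible cones, and it does not decide whether one exists. The recent paper \cite{N26} treats a weaker property, the monotonicity of $x\mapsto\|P_Kx\|$.

We improve the theorem of \cite{NN16} in three ways.
\begin{enumerate}
\item The additional hypothesis is removed. For every admissible $L$, (\ref{old}) holds after reversing the extreme rays of $K$ which lie in $-L$ (Theorem \ref{main}).
\item Between $L\cap L^*$ and $L+L^*$ there is a \emph{self-dual} cone $\widehat L$ such that every $L$-isotone set is $\widehat L$-isotone (Theorem \ref{main}). Thus general orders produce no isotone projection sets beyond those produced by self-dual orders.
\item We give a necessary and sufficient condition for orderability, and replace the bounds in (\ref{old}) by bounds which are attained (Theorem \ref{sol}).
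\end{enumerate}
In general the condition in the third item is an infinite family of inequalities. For polyhedral cones in $\R^3$ we obtain a finite criterion, and for simplicial cones in $\R^3$ a single inequality. Sections 5--7 contain these results and sharpen those of \cite{NN16} on self-dual, smooth and simplicial cones.

Two ingredients have predecessors outside the theory of isotone projections. Barker and Foran \cite{BF} showed that a subdual cone lies in a self-dual one. Our Theorem \ref{sd} makes this extension in a way that is compatible with cone-preserving maps. Minimal and maximal invariant cones of irreducible matrix families, and a test for their existence by inner products of orbits, were obtained by Mejstrik and Protasov \cite{MP}. Theorem \ref{sol} follows their scheme, with extreme vectors of $K$ in the role of Perron vectors.

\section{Terminology and notation}

For standard facts on convexity we refer to \cite{R}. By a cone we always mean a convex cone, and $\cone X$ is the smallest \emph{closed} cone containing $X$. A cone $K$ is \emph{proper} if it is closed, \emph{pointed} ($K\cap(-K)=\{0\}$) and \emph{generating} ($K-K=\R^m$). Its \emph{dual} is
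\[K^*=\{y:\lng x,y\rng\ge0\text{ for all }x\in K\}.\]
We call $K$ \emph{subdual} if $K\subset K^*$ and \emph{self-dual} if $K=K^*$. Subdual cones are pointed.

An \emph{extreme vector} of $K$ is a nonzero vector on an extreme ray. A proper cone is generated by its extreme vectors. A cone generated by a basis is \emph{simplicial}, and it is an \emph{orthant} if the basis is orthonormal.

A supporting hyperplane of a closed convex set is \emph{tangent} if it is the only supporting hyperplane at some boundary point. For a proper cone $K$, let $U(K)$ be the set of inner unit normals of its tangent hyperplanes. By \cite[Theorem 18.8]{R},
\begin{equation}\label{rep}
K=\{x:\lng u,x\rng\ge0\text{ for all }u\in U(K)\},
\end{equation}
so $U(K)$ spans $\R^m$. We call $K$ \emph{smooth} if it has only one supporting hyperplane at each nonzero boundary point, and \emph{strictly convex} if each supporting hyperplane meets it in at most a ray. Unlike in \cite{NN16}, smoothness does not include strict convexity.

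For a unit vector $u$ we write $Q_ux=x-\lng u,x\rng u$ for the projection onto $u^\perp$. A linear subspace $F$ is $L$-isotone exactly when $P_FL\subset L$.

\section{Preliminary results}

The following statement collects Theorems 1 and 2 and Lemmas 4, 5 and 7 of \cite{NN13}, in the numbering of the arXiv version.

\begin{theorem}\label{known}
Let $L$ be a proper cone.
\begin{enumerate}
\item[(a)] The $L$-isotone sets and the $L^*$-isotone sets are the same.
\item[(b)] A nonempty intersection of $L$-isotone sets is $L$-isotone.
\item[(c)] A closed convex set with nonempty interior is $L$-isotone if and only if all its tangent hyperplanes are $L$-isotone.
\end{enumerate}
\end{theorem}

In particular, a proper cone $L$ is admissible for a proper cone $K$ if and only if
\begin{equation}\label{inv}
Q_uL\subset L\quad\text{for all }u\in U(K).
\end{equation}

\begin{lemma}\label{line}
Let $L$ be a proper cone. If the line $\R e$ is $L$-isotone, then $e$ or $-e$ belongs to $L\cap L^*$. Moreover, every two-dimensional subspace contains a line through $0$ which is not $L$-isotone.
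\end{lemma}

\begin{proof}
We have $\lng e,h\rng e\in L$ for all $h\in L$. Since $L$ is pointed, $\lng e,\cdot\rng$ does not take both signs on $L$. Since $L$ is generating, it does not vanish identically on $L$. After a change of sign, therefore, $e\in L^*$ and $\lng e,h\rng>0$ for some $h\in L$. Hence $e\in L$.

A two-dimensional subspace contains a nonzero vector orthogonal to a given point of $\intr(L^*)$. This vector lies neither in $L$ nor in $-L$, which proves the second assertion.
\end{proof}

The next proof uses the fact that isotonicity passes to faces; compare the treatment of self-dual orders in \cite{NN12}.

\begin{lemma}\label{ext}
If $L$ is admissible for the proper cone $K$ and $e$ is an extreme vector of $K$, then $\R e$ is $L$-isotone.
\end{lemma}

\begin{proof}
Let $C$ be an $L$-isotone closed cone, $w\in C^*$ and $F=C\cap w^\perp$. For $t>0$, the point $x_t=P_C(z-tw)$ minimizes $\|x-z\|^2+2t\lng w,x\rng$ over $C$. Thus
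\[\|x_t-z\|^2+2t\lng w,x_t\rng\le\|P_Fz-z\|^2.\]
Both terms on the left are nonnegative. So $x_t$ is bounded, and each cluster point as $t\to\infty$ lies in $F$ at distance at most $\|P_Fz-z\|$ from $z$. Hence $x_t\to P_Fz$. As $P_F$ is a pointwise limit of order preserving maps, $F$ is $L$-isotone.

Suppose in addition that $e\in C\subset K$ and $\dim C\ge2$. Then $e$ is on the relative boundary of $C$, so $w$ can be chosen with $e\in F$ and $\dim F<\dim C$. Starting from $C=K$, we find after finitely many steps that the ray $R=\R_+e$ is $L$-isotone. For $h\in L$ and small $s>0$ this gives $sP_{\R e}h=P_R(e+sh)-P_Re\in L$.
\end{proof}

The following theorem is our principal tool.

\begin{theorem}\label{sd}
For every proper cone $L$ there is a self-dual cone $\widehat L$ with $L\cap L^*\subset\widehat L\subset L+L^*$ such that, for every linear map $T$,
\[TL\subset L\ \text{ and }\ T^\top L\subset L\quad\Longrightarrow\quad T\widehat L\subset\widehat L.\]
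\end{theorem}

\begin{proof}
For a subdual proper cone $M$, define the closed cone
\[M'=\overline{\{b+2p:\ b\in M,\ p\in M^*,\ b+p\in M\}}.\]
Taking $p=0$ shows that $M\subset M'$. If $(b,p)$ and $(c,q)$ satisfy the conditions in the braces, then
\[\lng b+2p,c+2q\rng=\lng b,c\rng+2\lng b+p,q\rng+2\lng p,c+q\rng\ge0,\]
because each term pairs a vector of $M$ with a vector of $M^*$. So $M'$ is again a subdual proper cone. If $T$ and $T^\top$ both leave $M$ invariant, then both leave $M^*$ invariant, and hence also $M'$.

The closed cone $M_0=L\cap L^*$ is subdual. It is also generating. Otherwise $\intr(L)$ and $\intr(L^*)$ would be disjoint, and separation would give $w\ne0$ with $w\in L^*$ and $-w\in L$, so that $-\|w\|^2\ge0$. Put
\[M_{n+1}=M_n',\qquad \widehat L=\overline{\textstyle\bigcup_{n\ge0}M_n}.\]
The sequence $(M_n)$ increases, so $\widehat L$ is a subdual closed cone. If $T$ and $T^\top$ leave $L$ invariant, then they leave invariant $M_0$, every $M_n$, and $\widehat L$.

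To prove self-duality, let $p\in\widehat L^*$. Then $p\in M_n^*$ for all $n$. Since $M_0$ is generating, there is $b\in M_0$ with $b+p\in M_0$. If $b+np$ and $b+(n+1)p$ belong to $M_n$, then by definition
\[b+(n+2)p=(b+np)+2p\in M_{n+1},\]
and of course $b+(n+1)p\in M_{n+1}$. By induction, $b+np\in\widehat L$ for all $n$. Dividing by $n$ and letting $n\to\infty$, we get $p\in\widehat L$. Thus $\widehat L=\widehat L^*$.

Finally, $\widehat L\subset M_0^*=\overline{L+L^*}$. The sum $L+L^*$ is closed, because $\|x+y\|^2\ge\|x\|^2+\|y\|^2$ for $x\in L$ and $y\in L^*$.
\end{proof}

\section{Isotone projection onto an arbitrary proper cone}

For proper cones $K$ and $L$ put
\[K_L=\cone\{e\in L:\ e\text{ or }-e\text{ is an extreme vector of }K\}.\]
We can now prove our main result.

\begin{theorem}\label{main}
Let $K$ and $L$ be proper cones such that $K$ is $L$-isotone, and let $\widehat L$ be the self-dual cone of Theorem \ref{sd}.
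\begin{enumerate}
\item[(a)] Each extreme vector of $K$ lies in $L\cap L^*$ or in $-(L\cap L^*)$. The cone $K_L$ is proper and subdual, and
\begin{equation}\label{chain}
K_L\subset L\cap L^*\subset\widehat L\subset L+L^*\subset K_L^*.
\end{equation}
\item[(b)] Every $L$-isotone set, and in particular $K$, is $\widehat L$-isotone.
\item[(c)] The following three conditions are equivalent:
\[K_L=K;\qquad K\subset L\subset K^*;\qquad \intr(K^*)\cap(L+L^*)\ne\varnothing.\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The first assertion follows from Lemmas \ref{ext} and \ref{line}. It shows that $K_L$ spans $\R^m$ and, since $L$ is pointed, that $K_L\subset L\cap L^*$. By duality, $L+L^*\subset K_L^*$. The middle inclusions come from Theorem \ref{sd}.

(b) Let $D$ be $L$-isotone. The map $P_D$ is the gradient of the continuously differentiable function $f(z)=\frac12\|z\|^2-\frac12\|z-P_Dz\|^2$. Let $\rho_s$, $s>0$, be standard nonnegative mollifiers and put
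\[G_s=P_D*\rho_s=\nabla(f*\rho_s).\]
Being an average of translates of $P_D$, the smooth map $G_s$ preserves the order induced by $L$. Its Jacobian $G_s'(z)$ therefore leaves $L$ invariant. This Jacobian is a Hessian, hence symmetric, so it leaves $\widehat L$ invariant by Theorem \ref{sd}. For $h\in\widehat L$ we obtain
\[G_s(z+h)-G_s(z)=\int_0^1G_s'(z+th)h\,dt\in\widehat L.\]
Letting $s\to0$ gives $P_D(z+h)-P_Dz\in\widehat L$.

(c) The first condition implies the second by (\ref{chain}). The second implies the third because $L$ has interior points. Now let $v\in\intr(K^*)\cap(L+L^*)$. Then $\lng v,\cdot\rng$ is positive at every extreme vector of $K$ and nonpositive on $-(L\cap L^*)$. By (a), all extreme vectors of $K$ lie in $L$, so $K_L=K$.
\end{proof}

Since $L+L^*$ contains $L$ and $L^*$, part (c) contains Theorem 4 of \cite{NN16}. For simplicial $K$, a reversal of extreme rays already appears in Proposition 2 of that paper. The proof of (b) does not involve $K$, so it applies to every proper cone $L$.

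We turn to the converse. Divide $U(K)$ into classes, putting two normals in the same class if they can be joined by a finite sequence in $U(K)$ in which no two consecutive terms are orthogonal. The spans $V_1,\dots,V_r$ of the classes form an orthogonal decomposition of $\R^m$. By (\ref{rep}), $K$ is the sum of the cones $K\cap V_j$. Hence every extreme vector of $K$ lies in some $V_j$, and every $V_j$ contains one. Fix an extreme vector $e_j\in V_j$ for each $j$.

Let $\mc S$ be the set of all products $Q_{u_1}\cdots Q_{u_n}$ with $n\ge0$ and $u_i\in U(K)$. It is closed under multiplication and transposition, and its members leave each $V_j$ invariant. For $\varepsilon\in\{-1,1\}^r$ put
\[\Gamma_\varepsilon=\cone\{\varepsilon^jSe_j:\ S\in\mc S,\ j=1,\dots,r\}.\]

\begin{theorem}\label{sol}
For a proper cone $K$ the following are equivalent:
\begin{enumerate}
\item[(i)] $K$ is $L$-isotone for some proper cone $L$;
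\item[(ii)] $K$ is $L$-isotone for some self-dual cone $L$;
\item[(iii)] $\lng Se_j,e_j\rng\ge0$ for all $S\in\mc S$ and $j=1,\dots,r$.
\end{enumerate}
If they hold, then all the cones $\Gamma_\varepsilon$ and $\Gamma_\varepsilon^*$ are admissible, and every admissible $L$ satisfies
\begin{equation}\label{sharp}
K_L\subset\Gamma_\varepsilon\subset L\subset\Gamma_\varepsilon^*\subset K_L^*
\end{equation}
for exactly one $\varepsilon$.
\end{theorem}

\begin{proof}
Conditions (i) and (ii) are equivalent by Theorem \ref{main}(b).

Let $L$ be admissible. By Theorem \ref{main}(a) there is exactly one $\varepsilon$ with $\varepsilon^je_j\in L$ for all $j$, and these vectors lie in $L\cap L^*$. By (\ref{inv}) and Theorem \ref{known}(a), the cone $L\cap L^*$ is invariant under $\mc S$. Therefore
\begin{equation}\label{gam}
\Gamma_\varepsilon\subset L\cap L^*.
\end{equation}
Since $L\cap L^*$ is subdual, (iii) follows.

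Assume (iii) and take any $\varepsilon$. For $S,T\in\mc S$ we have $\lng Se_j,Te_j\rng=\lng T^\top Se_j,e_j\rng\ge0$, while $\lng Se_i,Te_j\rng=0$ for $i\ne j$. Thus $\Gamma_\varepsilon$ is subdual. To see that it is generating, let $W\subset V_j$ be the span of $\mc Se_j$. If $u\in U(K)$ and $\lng u,w\rng\ne0$ for some $w\in W$, then $u\in W$, because $\lng u,w\rng u=w-Q_uw$. Some normal of the $j$th class is not orthogonal to $e_j$, so $W$ contains this normal, and then the whole class. Hence $W=V_j$. So $\Gamma_\varepsilon$ is proper, and it satisfies (\ref{inv}) by construction. It is therefore admissible, and so is $\Gamma_\varepsilon^*$ by Theorem \ref{known}(a). This proves (i).

Finally, let $L$ and $\varepsilon$ be as in (\ref{gam}), so that $\Gamma_\varepsilon\subset L\subset\Gamma_\varepsilon^*$. Theorem \ref{main}(a), applied to $\Gamma_\varepsilon$, puts one of $e,-e$ in $\Gamma_\varepsilon$ for each extreme vector $e$ of $K$. It must be the one which lies in $L$. Thus $K_L\subset\Gamma_\varepsilon$, and duality completes (\ref{sharp}).
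\end{proof}

Consequently, an orderable cone has exactly $2^r$ minimal admissible cones, namely the $\Gamma_\varepsilon$, and the maximal admissible cones are their duals.

\section{The case of self-dual or smooth $K$}

Corollary 1 of \cite{NN16} treats self-dual $K$ when $\intr(K)$ meets $L$ or $L^*$. This restriction can now be dropped.

\begin{corollary}\label{selfdual}
If $K$ is self-dual and $L$ is admissible for $K$, then $K$ and $L$ are orthants of the same Cartesian system.
\end{corollary}

\begin{proof}
Let $K_\pm$ be generated by the extreme vectors of $K$ lying in $\pm L$. For $x\in K_+$ and $y\in K_-$ we have $\lng x,y\rng\ge0$ by self-duality, and $\lng x,y\rng\le0$ because $x\in L$ and $-y\in L^*$. So the spans $W_\pm$ of $K_\pm$ are orthogonal complements, $K=K_++K_-$ and $K_L=K_+-K_-=RK$, where $R$ is the orthogonal map equal to $\pm I$ on $W_\pm$. Hence $K_L$ is self-dual, and (\ref{chain}) gives $L=RK$.

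If $u\in K^*$ is orthogonal to $x\in K$, then both components of $u$ in $W_+\oplus W_-$ lie in $K^*$ and are orthogonal to $x$. So every $u\in U(K)$ lies in $W_+$ or $W_-$, and $K$ and $L$ have the same tangent hyperplanes. By Theorem \ref{known}(c), $L$ is $L$-isotone. By \cite{IN}, $L^*$ is then generated by a basis with pairwise nonpositive inner products. As $L^*$ is self-dual, this basis is orthogonal. Thus $L$ is an orthant, and $K=RL$ arises by reversing some of its edges.
\end{proof}

In particular, the cone of positive semidefinite $n\times n$ matrices, $n\ge2$, is not orderable, an exclusion mentioned in passing in \cite{N26}.

Proposition 1 of \cite{NN16} excludes cones which are at once self-dual, strictly convex and smooth. Smoothness alone is enough, and there is also a local obstruction.

\begin{proposition}\label{smooth}
Let $K\subset\R^m$, $m\ge3$, be an orderable proper cone. Then $K$ is not smooth. If its boundary is of class $C^2$ near a point, then at most one principal curvature at that point is nonzero.
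\end{proposition}

\begin{proof}
Let $L$ be admissible, and suppose that $K$ is smooth. If $x\notin K\cup(-K)$, then $x^\perp$ meets $\intr(K^*)$. So $K^*\cap x^\perp$ is a proper cone of the space $x^\perp$, whose dimension is at least two. Its extreme vectors span $x^\perp$ and lie on the boundary of $K^*$. Each of them is orthogonal to a nonzero point of $K$, and by smoothness is normal to a tangent hyperplane. Thus $\R x$ is an intersection of tangent hyperplanes, and it is $L$-isotone by Theorem \ref{known}. For $v\in\intr(K^*)$ this applies to every nonzero $x\in v^\perp$, contrary to Lemma \ref{line}.

For the second assertion, let $\nu$ be the inner unit normal field near the point $x$, and put $u=\nu(x)$. Suppose that the range of $d\nu(x)$, which lies in $u^\perp$, contains a two-dimensional subspace $W$. For $0\ne w\in W$, choose a boundary curve $x(t)$ with $\nu(x(t))=u+tw+o(t)$. The $L$-isotone subspaces $\{u,\nu(x(t))\}^\perp$ converge to $\{u,w\}^\perp$ as $t\to0$, so the latter is $L$-isotone. Choose $m-3$ vectors of $U(K)$ spanning a complement $Z$ of $\R u+W$. By Theorem \ref{known}, all the lines $(Z+\R u+\R w)^\perp$ are $L$-isotone. They fill the two-dimensional subspace $(Z+\R u)^\perp$, again contrary to Lemma \ref{line}.
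\end{proof}

\section{Isotone projection onto simplicial and polyhedral cones}

By Proposition 2 of \cite{NN16}, an orderable simplicial cone becomes subdual when the signs of some generators are changed. We show that this necessary condition is sufficient in dimension three, and in no higher dimension.

\begin{proposition}\label{simp}
A simplicial cone $\cone\{e_1,e_2,e_3\}\subset\R^3$ is orderable if and only if
\begin{equation}\label{triple}
\lng e_1,e_2\rng\lng e_2,e_3\rng\lng e_3,e_1\rng\ge0.
\end{equation}
For every $m\ge4$ there is a subdual simplicial cone in $\R^m$ which is not orderable.
\end{proposition}

\begin{proof}
Changing the signs of generators affects neither (\ref{triple}) nor the tangent planes, and (\ref{triple}) holds exactly when some choice of signs makes all three factors nonnegative. Necessity thus follows from Theorem \ref{main}(a). For sufficiency we may assume that all $\lng e_i,e_j\rng\ge0$.

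Let $u_1,u_2,u_3$ be the inner unit normals, and scale the generators so that $\lng e_i,u_j\rng=\delta_{ij}$. Put $\alpha=-\lng u_2,u_3\rng$, $\beta=-\lng u_1,u_3\rng$ and $\gamma=-\lng u_1,u_2\rng$; these numbers lie in $(-1,1)$. The Gram matrices of the two bases are inverse to each other, so the cofactor formula gives
\begin{equation}\label{cof}
\alpha+\beta\gamma\ge0,\qquad\beta+\alpha\gamma\ge0,\qquad\gamma+\alpha\beta\ge0.
\end{equation}
In the coordinates $x=c_1u_1+c_2u_2+c_3u_3$, the map $Q_{u_i}$ changes only $c_i$, replacing it by $c_i'$, where
\[c_1'=\gamma c_2+\beta c_3,\qquad c_2'=\gamma c_1+\alpha c_3,\qquad c_3'=\beta c_1+\alpha c_2.\]
If $\alpha,\beta,\gamma\ge0$, then $L=\cone\{u_1,u_2,u_3\}$ satisfies (\ref{inv}). Otherwise we may suppose that $\alpha<0$. Adding the first two inequalities in (\ref{cof}) gives $(1+\gamma)(\alpha+\beta)\ge0$, so $\beta>0$. Likewise $\gamma>0$. Consider the proper cone
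\[L=\{x:\ 0\le\gamma c_2\le c_1,\ 0\le\beta c_3\le c_1\}.\]
It is clearly invariant under $Q_{u_1}$. For $x\in L$, the inequalities $-\beta\gamma\le\alpha<0$ yield
\[0\le\gamma(c_1-\beta c_3)\le c_2'\le\gamma c_1,\]
so $0\le\gamma c_2'\le c_1$ and $Q_{u_2}x\in L$. By symmetry $Q_{u_3}x\in L$. Hence $L$ is admissible.

For $m\ge4$, take a basis $e_1,\dots,e_m$ whose Gram matrix has $2$ on the diagonal, $1$ next to the diagonal and $0$ elsewhere. It generates a subdual cone. Its dual basis satisfies $\lng v_i,v_j\rng=(-1)^{i+j}i(m+1-j)/(m+1)$ for $i\le j$, so $\lng v_1,v_4\rng<0$. Suppose that $L$ is admissible. Since $\lng e_i,e_{i+1}\rng>0$ and $L\cap L^*$ is subdual, Theorem \ref{main}(a) assigns the same sign to all generators. Replacing $L$ by $-L$ if necessary, we have $e_i\in L\cap L^*$ for all $i$. The projection of $e_i$ onto the tangent hyperplane $v_i^\perp$ also lies in $L\cap L^*$. But
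\[\Big\lng e_1-\frac{v_1}{\|v_1\|^2},\ e_4-\frac{v_4}{\|v_4\|^2}\Big\rng=\frac{\lng v_1,v_4\rng}{\|v_1\|^2\|v_4\|^2}<0,\]
which contradicts the subduality of $L\cap L^*$.
\end{proof}

A proper cone which is isotone for the coordinatewise order is polyhedral with at most $m(m-1)$ facets; see \cite[Theorem 5]{NN16}. For self-dual orders in general, every combinatorial type occurs. The next theorem is related in spirit to the boundedness of successive projections onto finitely many affine hyperplanes \cite{ADW,Me}, although we do not use that result.

\begin{theorem}\label{poly}
For every proper polyhedral cone $K$ there are an invertible linear map $A$ and a self-dual cone $M\supset AK$ such that $AK$ is $M$-isotone.
\end{theorem}

\begin{proof}
Let $\mc F$ be the finite family consisting of $\R^m$ and all nonzero intersections of tangent hyperplanes of $K$. Choose a linear functional which is positive on $K\setminus\{0\}$ and does not vanish identically on any $F\in\mc F$. After a linear transformation, it is the last coordinate $t$ of $(x,t)\in\R^{m-1}\times\R$. Each $F\in\mc F$ then has the form $(E_F\times\{0\})+\R(a_F,1)$, where $E_F=\{x:(x,0)\in F\}$. For $\eta\ge0$ put
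\[A_\eta(x,t)=(\eta x,t),\qquad F_\eta=(E_F\times\{0\})+\R(\eta a_F,1).\]
Then $F_\eta=A_\eta F$ for $\eta>0$, $F_0=E_F\times\R$, and $P_{F_\eta}$ depends continuously on $\eta\ge0$.

For subspaces $E,E'$ of $\R^{m-1}$, the map $P_EP_{E'}$ is the identity on $E\cap E'$ and restricts to an operator of norm less than one on $(E\cap E')^\perp$. So there is $c\in[0,1)$ such that
\begin{equation}\label{angle}
\|P_EP_{E'}x\|^2\le(1-c)\|P_{E\cap E'}x\|^2+c\|x\|^2
\end{equation}
whenever $E,E'$ are among the finitely many $E_F$. Fix $0<\delta<1-c$ and define
\begin{gather*}
C_k=\{(x,t):\|x\|\le(1-\delta^k)^{1/2}\,t\},\qquad k=1,\dots,m,\\
L_\eta=\{z:\ P_{F_\eta}z\in C_{\dim F}\text{ for all }F\in\mc F\}.
\end{gather*}
The closed cone $L_\eta$ lies in $C_m$, and for small $\eta$ it has $(0,1)$ as an interior point. Hence it is proper.

We claim that, for small $\eta>0$, it is invariant under $P_{H_\eta}$ for every tangent hyperplane $H$ of $K$. Otherwise, passing to subsequences, we find $\eta_n\to0$, points $z_n=(x_n,1)\in L_{\eta_n}$ with $x_n\to x$, and fixed $F$ and $H$ such that
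\[P_{F_{\eta_n}}P_{H_{\eta_n}}z_n\notin C_k,\qquad k=\dim F.\]
Here $F\not\subset H$, since otherwise the left side would be $P_{F_{\eta_n}}z_n$. In the limit,
\[(x,1)\in L_0,\qquad\|P_{E_F}P_{E_H}x\|^2\ge1-\delta^k.\]
We also have $\|x\|\le1$ and $\|P_{E_F\cap E_H}x\|^2\le1-\delta^{k-1}$. For $k=1$ the latter holds because $E_F=\{0\}$, and for $k\ge2$ because $F\cap H$ is a member of $\mc F$ of dimension $k-1$. Now (\ref{angle}) gives the contradiction
\[\|P_{E_F}P_{E_H}x\|^2\le1-(1-c)\delta^{k-1}<1-\delta^k.\]

Thus $L_\eta$ is admissible for $A_\eta K$ when $\eta>0$ is small. Since $(0,1)$ lies in $\intr((A_\eta K)^*)\cap L_\eta$, Theorem \ref{main} shows that $A=A_\eta$ and $M=\widehat{L_\eta}$ have the required properties.
\end{proof}

\section{The case of three-dimensional cones}

In $\R^3$, the reduction to self-dual orders yields a criterion which involves no products of projections.

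\begin{theorem}\label{frames}
A proper cone $K\subset\R^3$ is orderable if and only if one can choose an orthonormal basis in each of its tangent planes so that any two of the chosen vectors have a nonnegative inner product.
\end{theorem}

\begin{proof}
If $K$ is orderable, take a self-dual admissible cone $M$. For a tangent plane $H$ we have $P_HM=M\cap H$. So a vector of $H$ is nonnegative on $M\cap H$ exactly when it lies in $M^*=M$. Thus $M\cap H$ is self-dual in the plane $H$, that is, it is generated by an orthonormal basis of $H$. All these bases lie in $M$, so they have the required property.

Conversely, let $L$ be generated by the chosen vectors. It is subdual, and its span contains two distinct planes, so it is proper. If $x,y$ is the basis chosen in $H$ and $w\in L$, then $P_Hw=\lng w,x\rng x+\lng w,y\rng y\in L$. Hence (\ref{inv}) holds.
\end{proof}

For a polyhedral cone with $N$ facets, this is a finite system of inequalities in $N$ unknown angles. The criterion also determines all orderable cones in $\R^3$ up to linear transformations. The construction below is a spherical version of Euler's construction of curves of constant width as involutes. For the related question of bounded orbits under projections onto lines in the plane, see \cite{BGP}.

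\begin{theorem}\label{three}
A proper cone $K\subset\R^3$ has an orderable image under an invertible linear map if and only if there is a proper cone $C$ such that the intersection of any two distinct tangent planes of $K$ lies in $C\cup(-C)$.
\end{theorem}

\begin{proof}
If $L$ is admissible for $AK$, then $C=A^{-1}L$ has the stated property, by Theorem \ref{known} and Lemma \ref{line}.

Conversely, after a linear transformation we may assume that $C\subset\{(x,t)\in\R^2\times\R:\|x\|\le t\}$. The plane $t=0$ is then not tangent to $K$. With $n(\theta)=(\cos\theta,\sin\theta)$, each tangent plane therefore has an equation $\lng n(\theta),x\rng=pt$. Any two tangent planes share a point $(x,1)$ with $\|x\|\le1$. It follows that $p$ is a function of $\theta$, defined on a $\pi$-periodic set, with
\[|p(\theta)|\le1,\qquad|p(\theta)-p(\varphi)|\le|\theta-\varphi|,\qquad p(\theta+\pi)=-p(\theta).\]
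Extend $p$ by continuity to the closure of this set, and affinely across the gaps. The three properties persist. For small $\eta\ge0$ put
\[u(\theta)=\frac{(n(\theta),-\eta p(\theta))}{\sqrt{1+\eta^2p(\theta)^2}}.\]
If $\eta>0$ and $A_\eta(x,t)=(\eta x,t)$, then every tangent plane of $A_\eta K$ is one of the planes $u(\theta)^\perp$. The curve $u$ is Lipschitz, $u(\theta+\pi)=-u(\theta)$, and $u'=(n',0)+O(\eta)$ almost everywhere. Here and below the error terms are uniform in the angles.

Consider the absolutely continuous solutions of the $\pi$-periodic linear equation
\begin{equation}\label{ode}
z'=-\lng z,u'\rng u
\end{equation}
with $z(0)\perp u(0)$. Differentiation shows that they remain orthogonal to $u$ and that their mutual inner products are constant. So $z(0)\mapsto z(\pi)$ is an isometry of the plane $u(0)^\perp$. For two orthonormal solutions, $\det(z_1,z_2,u)$ is constant by continuity. As $u(\pi)=-u(0)$, the isometry reverses orientation, and so it is a reflection. Its eigenvectors give orthonormal solutions $a,b$ with
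\[a(\theta+\pi)=a(\theta),\qquad b(\theta+\pi)=-b(\theta).\]
For $\eta=0$ they are, up to sign, $(0,1)$ and $(n',0)$. By Gronwall's inequality, the fundamental matrix of (\ref{ode}) on $[0,\pi]$ differs by $O(\eta)$ from its value for $\eta=0$, and hence so do the two eigenprojections of the reflection. With a suitable choice of signs, the $2\pi$-periodic solution $z=a+b$ thus equals $(n',1)+O(\eta)$. Consequently,
\begin{equation}\label{cos}
\lng z(\theta),u'(\varphi)\rng=\cos(\varphi-\theta)+O(\eta)
\end{equation}
for almost every $\varphi$ and all $\theta$.

Fix $\theta$ and let $\varphi\in[\theta,\theta+\pi]$. The function $k(\varphi)=\lng z(\theta),u(\varphi)\rng$ vanishes at both endpoints. Integrating (\ref{cos}) from the nearer endpoint, at distance $s\le\pi/2$ from $\varphi$, gives $k(\varphi)=\sin s+O(\eta s)$. So $k\ge0$ once $\eta$ is small, independently of $\theta$. By (\ref{ode}) and (\ref{cos}), the function $g(\varphi)=\lng z(\theta),z(\varphi)\rng$ satisfies
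\[g'(\varphi)=-\lng z(\varphi),u'(\varphi)\rng\,k(\varphi)\le0\]
almost everywhere. Also $g(\theta+\pi)=\lng a+b,a-b\rng=0$. Hence $g\ge0$ on $[\theta,\theta+\pi]$. By symmetry and periodicity, $\lng z(\theta),z(\varphi)\rng\ge0$ for all $\theta$ and $\varphi$.

The vectors $z(\theta)/\sqrt2$ and $z(\theta+\pi)/\sqrt2$ form an orthonormal basis of $u(\theta)^\perp$. By Theorem \ref{frames}, $A_\eta K$ is orderable for small $\eta>0$.
\end{proof}

\begin{corollary}\label{strict}
There is a strictly convex proper cone in $\R^3$ which is isotone for a self-dual order.
\end{corollary}

\begin{proof}
Let $n_j=n(2\pi j/3)$, $j=0,1,2$, and let $B$ be the intersection of the three discs of radius $R$ centred at $(1-R)n_j$. It is strictly convex and lies in the fixed triangle given by $\lng n_j,x\rng\le1$. For large $R$, the outer normals along the $j$th boundary arc make angles at most $\pi/12$ with $n_j$. Two tangent lines to the same arc then meet within distance $\operatorname{diam}B$ of $B$, and tangent lines to different arcs cross at an angle of at least $\pi/6$. So any two tangent lines meet, and the intersection points form a bounded set. Apply Theorem \ref{three} to $\cone(B\times\{1\})$, and then Theorem \ref{main}(b).
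\end{proof}

\begin{remark}
Orderable cones therefore need not be polyhedral. Corollary \ref{strict} also shows that Proposition \ref{smooth} is sharp in two respects: smoothness cannot be replaced by strict convexity, and one nonzero principal curvature does occur.
\end{remark}

\end{document}
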